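# RECENTERED MAXIMUM LIKELIHOOD AND A CUBE-ROOT BOUND FOR SPARSE POISSON DENOISING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how well a polynomial-time algorithm can denoise a Poisson corrupted image that is $k$-sparse in an orthonormal basis. The loss is the squared Hellinger distance, and logarithmic factors are omitted here. Exhaustive search has risk $k$. We propose *Recentered Maximum Likelihood* (RML), a convex method. In a flat basis such as Fourier or Walsh, with $N$ expected photons, its risk is at most $(k^2N)^{1/3}$, however dark parts of the image are. In any basis, if the intensities are at least logarithmic and have contrast $\rho$, its risk is at most $k\sqrt\rho$. The known $\ell_2$ theory gives $(kN)^{1/2}$ and $k\rho$. The cube root is minimax for compressible images in the Walsh basis. For exactly sparse images, assuming that negative-spike sparse PCA is hard, we show that no polynomial-time algorithm improves either exponent over worst-case bases, in the range where these bounds lie between $k$ and $k^2$.

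***Index Terms*—** Poisson denoising, Sparse regularization, Hellinger distance, Statistical-computational gap.

## 1. INTRODUCTION

Under Gaussian noise, thresholding denoises an image that is sparse in an orthonormal basis almost as well as an oracle [2]. Under Poisson noise the likelihood no longer separates over the coefficients. Dupé and Anthoine [1] maximize it under an $\ell_0$ constraint by running Generalized Subspace Pursuit (GSP) on a Moreau-Yosida envelope, and they leave the guarantees of this method open. Behind their question lies a more basic one: how close can any efficient method come to the $\ell_0$-constrained likelihood?

Estimators that search over all supports have near-oracle risk [3, 4]. For Haar-type models the search can be organized on a tree [5]. For general bases, efficient methods such as thresholding [6] and the weighted Lasso [7] are analyzed in the $\ell_2$ norm. That norm underweights dark regions, where the Poisson likelihood is most sensitive. In Hellinger distance, and up to logarithms, the $\ell_2$ bounds become $k\rho$ for contrast $\rho$, and $(kN)^{1/2}$ for $N$ photons in a flat basis. To our knowledge these were the best efficient guarantees at this level of generality. Computational lower bounds are known for regression with correlated designs, both for sparse outputs [8] and for arbitrary ones [9, 10].

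This paper has two main results.

1) We give a convex estimator with an oracle inequality for every tight frame and every image whose analysis coefficients are compressible. It needs no restricted isometry or diagonal property, and the image may vanish. Up to logarithms, it yields $(k^2N)^{1/3}$ in flat bases, and $k\sqrt\rho$ in all bases when the intensities are at least logarithmic.

2) We show that the exponents are optimal. For compressible images in the Walsh basis, the cube root is minimax unconditionally. For exactly sparse images in worst-case bases, both exponents are optimal among polynomial-time algorithms, under the hardness assumption of [9] and as long as the bounds do not exceed $k^2$. Under that assumption, Poisson denoising has a computational gap even in an orthonormal basis.

Section 2 presents and analyzes the estimator. Section 3 compares it with the statistical and computational limits of the problem.

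## 2. RECENTERED MAXIMUM LIKELIHOOD

We observe independent counts $y_i\sim\mathrm{Poisson}(x_i)$, where $x\in\mathbb R_+^n$ and $n\ge2$. The dictionary $\Phi=(\varphi_1,\dots,\varphi_m)\in\mathbb R^{n\times m}$ is a tight frame, scaled so that $\Phi\Phi^*=I$. In particular $\|\varphi_j\|\le1$. We write

$$\theta=\Phi^*x,\qquad N=\sum_ix_i,\qquad \mu=\max_{i,j}|\varphi_j(i)|,\qquad K=\max(1,n\mu^2).$$

Note that $\mu^2\ge1/m$. The Fourier, cosine and Walsh bases are *flat*: they have $K\le2$. We fix a number $L\ge\log(m(2+N))$, which only requires a crude bound on $N$. The letter $C$ denotes absolute constants.

The loss and the negative log-likelihood are

$$H^2(u,x)=\sum_i(\sqrt{u_i}-\sqrt{x_i})^2,\qquad F_y(u)=\sum_i(u_i-y_i\log u_i),$$

and the *risk* of an estimator $\hat x$ is $\mathbb E\,H^2(\hat x,x)$. The problem posed in [1] is

$$\text{minimize } F_y(\Phi\alpha)\quad\text{s.t.}\quad\|\alpha\|_0\le k. \tag{P1}$$

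Its usual relaxation uses an $\ell_1$ ball centered at zero, whose radius grows with the size of the coefficients. We center the ball at a thresholded estimate $\tilde\theta$, so that the radius depends only on $k$ and on the threshold $\tau$:

$$\text{minimize } F_y(u+\epsilon_0\mathbf 1)\quad\text{s.t.}\quad u\ge0,\quad \sum_iu_i\le e^L,\quad\|\Phi^*u-\tilde\theta\|_1\le2k\tau. \tag{P2}$$

The offset $\epsilon_0=1/(2m^2)$ only serves to make the objective Lipschitz.

### 2.1. Algorithm

---
**Algorithm 1** Recentered Maximum Likelihood (inputs: $y,\Phi,k\ge1,L$)

1. $\hat V\leftarrow2\max_j\sum_i\varphi_j(i)^2y_i+9\mu^2L$ and $\tau\leftarrow3\sqrt{L\hat V}$. ▷ Set the threshold.
2. $z\leftarrow\Phi^*y$ and $\tilde\theta_j\leftarrow\mathrm{sign}(z_j)(|z_j|-\tau)_+$. ▷ Find the center.
3. $\hat u\leftarrow$ a feasible point of (P2) whose value is within $1/2$ of the minimum, or $0$ if there is no feasible point. ▷ Refit.
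4. **output:** $\hat x=\hat u+\epsilon_0\mathbf 1$.
---

Step 3 minimizes a convex Lipschitz function over a polytope with a linear description of polynomial size. The ellipsoid method does this in polynomial time. Throughout, we count operations on real numbers, and we allow standard matrix factorizations and sampling from standard laws.

Data-driven Poisson thresholds go back to [6]. Recentering an $\ell_1$ method at a first estimate has been used in linear regression [11, 12]. Here the two stages use different metrics. Step 2 pays for the noise of the bright pixels, step 3 pays for the sensitivity of the dark ones, and the risk is the geometric mean of the two prices.

### 2.2. Theoretical guarantees

Let $V=\max_j\sum_i\varphi_j(i)^2x_i+\mu^2L$.

**Definition 1** (Compressible image). *The image $x$ is $k$-compressible if*

$$\sum_j\min\Big(1,\frac{|\theta_j|}{\sqrt{LV}}\Big)\le k.$$

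This holds whenever $\|\theta\|_0\le k$, and so for every image that is $k$-sparse in an orthonormal basis.

**Theorem 2.** *Let $x$ be $k$-compressible. Let $x'\ge x$ be any image with $b=\min_ix'_i>0$, and set $J=\max_j\sum_i\varphi_j(i)^2/x_i'$. Then RML verifies*

$$\mathbb E\,H^2(\hat x,x)\le C\Big(1+kL\sqrt{VJ}+\frac{kL^{3/2}\mu\sqrt V}{b}+\|x'-x\|_1\Big). \tag{1}$$

The algorithm does not know $x'$, so the bound holds for the best choice of it.

**Corollary 3.** *Let $x$ be $k$-compressible.*

*(a) With no lower bound on the intensity,*

$$\mathbb E\,H^2(\hat x,x)\le C\big(K(N+L)\,k^2L^2\big)^{1/3}+CKL. \tag{2}$$

*(b) If $\min_ix_i\ge\mu^2L$ and $\max_ix_i\le\rho\min_ix_i$, then*

$$\mathbb E\,H^2(\hat x,x)\le CkL\sqrt\rho. \tag{3}$$

*Proof.* We have $J\le1/b$. When $b\ge\mu^2L$, both middle terms of (1) are therefore at most $kL\sqrt{V/b}$. For (b), take $x'=x$ and use $V\le2\rho b$.

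For (a), let $R=(K(N+L)k^2L^2)^{1/3}$ and $x'=x+\lambda\mathbf 1$ with $\lambda=\max(R,KL)/n\ge\mu^2L$. Since $V\le K(N+L)/n$, we get $kL\sqrt{V/b}\le R$. Finally $\|x'-x\|_1\le R+KL$. ∎

*Remark 1.* Thresholding alone gives $\|\hat x-x\|^2\le CkLV$ with high probability. The inequalities $H^2\le\|\hat x-x\|^2/\min_ix_i$ and $H^2\le\sqrt n\,\|\hat x-x\|$ then give the bounds quoted in the introduction. Dividing by $N$, the rate for a sparse density in a flat basis improves from $(k/N)^{1/2}$ to $(k/N)^{2/3}$, up to logarithms.

*Remark 2.* The leading term of (1) involves only the diagonals of $\Phi^*\mathrm{diag}(x)\Phi$ and $\Phi^*\mathrm{diag}(1/x')\Phi$. The Restricted Diagonal Property of [1] also constrains the off-diagonal part, and this is too strong for redundant frames. Indeed, let an operator $\mathbf T$ with values in $\mathrm{range}(\Phi^*)$ have that property with constant $\delta$. Comparing $\mathbf T(e_j)$ with $\mathbf T(0)$ gives $\mathrm{dist}(e_j,\mathrm{range}(\Phi^*))\le\delta$. Summing the squares over $j$ gives $\delta^2\ge1-n/m$. This applies to the gradient of the Moreau-Yosida envelope. At the redundancy 9 used in [1] it forces $\delta>0.94$, while the convergence theorem for GSP requires $\delta<0.14$.

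### 2.3. Proof of Theorem 2

We use the following bound on Poisson sums. If $|t|\,\|a\|_\infty\le1$, then

$$\log\mathbb E\,e^{t\langle a,y-x\rangle}=\sum_ix_i(e^{ta_i}-1-ta_i)\le t^2\sum_ia_i^2x_i. \tag{4}$$

**Localization.** Let $V_j=\sum_i\varphi_j(i)^2x_i$. Apply (4) with $a_i=\varphi_j(i)^2$ and $t=\pm1/(2\mu^2)$, and then with $a=\varphi_j$ and $t=\pm\sqrt{L/V}$. Chernoff's bound shows that, for all $j$,

$$\Big|\sum_i\varphi_j(i)^2y_i-V_j\Big|\le\frac{V_j}2+4\mu^2L,\qquad|z_j-\theta_j|\le3\sqrt{LV},$$

on an event $E$ whose complement has probability at most $4me^{-2L}\le2e^{-L}$. We always have $H^2(\hat x,x)\le\|\hat x\|_1+\|x\|_1\le3e^L$. So the complement of $E$ contributes at most 6 to the risk.

On $E$ we have $V\le\hat V\le17V$, hence $\|z-\theta\|_\infty\le\tau$ and $3\sqrt{LV}\le\tau\le13\sqrt{LV}$. Soft thresholding then gives $|\tilde\theta_j-\theta_j|\le\min(|\theta_j|,2\tau)$. By Definition 1, $\|\tilde\theta-\theta\|_1\le2k\tau$. Thus $x$ is feasible for (P2), and

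$$F_y(\hat x)\le F_y(x+\epsilon_0\mathbf 1)+\tfrac12\le F_y(x)+1. \tag{5}$$

Moreover $\|\Phi^*\epsilon_0\mathbf 1\|_1\le\epsilon_0m\le\sqrt{LV}$. So on $E$, the estimate $\hat x$ lies in the deterministic set

$$\mathcal B=\{u\ge0:\ \|\Phi^*(u-x)\|_1\le r\},\qquad r=53k\sqrt{LV}.$$

**Passing to the midpoint.** We use the midpoint device for convex likelihood classes [13]. For $u\ge0$, let $\bar u=(u+x)/2$. Then

$$F_y(\bar u)-F_y(x)=\mathrm{KL}(x,\bar u)-Z(u),$$

where

$$\mathrm{KL}(x,u)=\sum_i\Big(x_i\log\frac{x_i}{u_i}-x_i+u_i\Big),\qquad Z(u)=\sum_{i:\,x_i>0}(y_i-x_i)\log\frac{\bar u_i}{x_i}.$$

The inequality $\log t\le2(\sqrt t-1)$ gives $\mathrm{KL}(x,\bar u)\ge H^2(\bar u,x)$. Also $|\sqrt{u_i}-\sqrt{x_i}|\le(2+\sqrt2)|\sqrt{\bar u_i}-\sqrt{x_i}|$. For $u=\hat x$, convexity and (5) give $F_y(\bar u)-F_y(x)\le1/2$. Hence, on $E$,

$$H^2(\hat x,x)\le6+12\sup_{\mathcal B}Z. \tag{6}$$

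The supremum is nonnegative, because $x\in\mathcal B$. It remains to bound its expectation.

**Dark pixels.** Let $\lambda=x'-x$ and $\psi_i(u_i)=\log\big((\bar u_i+\lambda_i)/x_i'\big)$. For $x_i>0$, since $\bar u_i\ge x_i/2$,

$$\Big|\log\frac{\bar u_i}{x_i}-\psi_i(u_i)\Big|=\Big|\log\Big(1+\frac{\lambda_i}{x_i}\Big)-\log\Big(1+\frac{\lambda_i}{\bar u_i}\Big)\Big|\le\frac{2\lambda_i}{x_i}.$$

As $\mathbb E|y_i-x_i|\le2x_i$, it follows that

$$\mathbb E\sup_{\mathcal B}Z\le4\|\lambda\|_1+\mathbb E\sup_{u\in\mathcal B}\sum_i(y_i-x_i)\psi_i(u_i). \tag{7}$$

**Contraction.** The function $\psi_i$ vanishes at $x_i$ and is $1/x_i'$-Lipschitz on $\mathbb R_+$. We use the contraction principle [14, Theorem 4.12]: for independent random signs $\varepsilon_i$, a bounded set $T$, and 1-Lipschitz functions $f_i$ with $f_i(0)=0$,

$$\mathbb E\sup_{t\in T}\Big|\sum_i\varepsilon_if_i(t_i)\Big|\le2\,\mathbb E\sup_{t\in T}\Big|\sum_i\varepsilon_it_i\Big|.$$

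Let $y'$ be an independent copy of $y$, and let $\zeta=y-y'$. By Jensen's inequality, the last expectation in (7) is at most $\mathbb E\sup_{\mathcal B}|\sum_i\zeta_i\psi_i(u_i)|$. The vector $\zeta$ has the same law as $(\varepsilon_i|\zeta_i|)_i$. Applying contraction conditionally on the $|\zeta_i|$ bounds this quantity by

$$2\,\mathbb E\sup_{u\in\mathcal B}|\langle\zeta/x',u-x\rangle|\le2r\,\mathbb E\max_j|\langle\varphi_j,\zeta/x'\rangle|,$$

where the division is entrywise and we used $\Phi\Phi^*=I$.

By (4), $\log\mathbb E\,e^{\pm t\langle\varphi_j,\zeta/x'\rangle}\le2t^2J$ for $0<t\le b/\mu$. The expected maximum is thus at most $L/t+2tJ$. With $t=\min(\sqrt{L/J},b/\mu)$, this is at most $3\sqrt{LJ}+L\mu/b$. Together with (6) and (7), this proves (1). ∎

## 3. APPLICATION TO SPARSE POISSON DENOISING

From now on $\Phi$ is an orthonormal basis.

### 3.1. Statistical limits

On compressible images, no estimator improves the cube root.

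**Proposition 4.** *Let $\Phi$ be the Walsh basis, $k\ge3$, and*

$$M=\min\{((k-2)^2LN)^{1/3},\ N,\ n\}\ge2.$$

*Every estimator has risk at least $M/32$ on some $k$-compressible image with at most $N$ expected photons.*

For $N\ge L$ this matches, within a factor $CL^{1/3}$, the best of (2) and of the two trivial estimators: $0$ has risk $N$, and $y$ has risk at most $n$.

*Proof.* Let $R\in(M/4,M/2]$ be a power of two. Cut the pixels into $2R$ dyadic blocks of equal size. Spread intensity $N/2$ uniformly over the last $R$ blocks. For $l\le R$, spread intensity $\omega_l\in\{0,1\}$ uniformly over block $l$.

The bright half of the image is 2-sparse. The dark half lies in the span of $2R$ Walsh atoms and has squared norm at most $2R^2/n$. Its coefficients therefore have $\ell_1$ norm at most $2R^{3/2}/\sqrt n$. Since $V\ge N/(2n)$, the sum in Definition 1 is at most $2+(8R^3/(LN))^{1/2}\le k$.

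Draw the $\omega_l$ independently and uniformly. If $s_l$ is the sum of the estimate over block $l$, then $H^2\ge\sum_{l\le R}(\sqrt{s_l}-\omega_l)^2$. Restricting to the event that block $l$ receives no photon, the $l$-th term has expectation at least

$$\min_t\tfrac12\big(t^2+e^{-1}(1-t)^2\big)=\frac1{2(e+1)}\ge\frac18.$$

The average risk is thus at least $R/8$. ∎

On exactly sparse images, exhaustive search does much better. This is classical [3, 4, 5], and we recall the argument.

**Proposition 5.** *A discretized version of (P1) has risk at most $CkL$ on every $k$-sparse image.*

*Proof.* Let $\Delta=1/(2nk)$. Let $\Gamma$ be the set of nonnegative images $\Phi\alpha+k\Delta\mathbf 1$, where $\alpha$ is $k$-sparse with entries in $\Delta\mathbb Z\cap[-e^L,e^L]$. Then $\log|\Gamma|\le CkL$. Rounding $\theta$ gives $u^*\in\Gamma$ with $x\le u^*\le x+2k\Delta\mathbf 1$, so $\mathrm{KL}(x,u^*)\le1$.

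Let $\hat x$ minimize $F_y$ on $\Gamma$. For each $u$, we have $\mathbb E\,e^{(F_y(x)-F_y(u))/2}=e^{-H^2(u,x)/2}$. Summing over $\Gamma$ and using Jensen's inequality,

$$\mathbb E\,H^2(\hat x,x)\le2\log|\Gamma|+\mathbb E[F_y(\hat x)-F_y(x)]\le2\log|\Gamma|+\mathrm{KL}(x,u^*).\qquad∎$$

### 3.2. Computational limits

We use the following special case of [9, Assumption 1.4]. It is supported there by low-degree and statistical query lower bounds; see also [10].

**Hypothesis (H)** (Negative-spike sparse PCA). *Let $d=q^2$. Let $v\in\mathbb R^{d+1}$ have first entry $-1/\sqrt{q+1}$, and $q$ other nonzero entries $\pm1/\sqrt{q+1}$ with uniformly random positions and signs. For any fixed $\delta\in(0,0.1]$, no polynomial-time algorithm given $2\lceil q^{2-\delta}\rceil$ independent samples distinguishes, with probability $1-o(1)$,*

$$\mathcal N(0,I)\ \ \text{(null)}\qquad\text{from}\qquad\mathcal N\Big(0,I-\frac{q+1}{q+2}vv^*\Big)\ \ \text{(planted)}.$$

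**Theorem 6.** *Consider images that are $k$-sparse in an orthonormal basis of $\mathbb R^n$, with $k^\eta\le n\le20k^\eta$, in one of the following two classes. All exponents are fixed and $k\to\infty$.*

*(a) Photon budget: $N\le k^\nu$ and $K\le k^\kappa\log^3k$, where $\nu>1$ and $\kappa\ge0$. Set*

$$\gamma=\min\Big\{\nu,\frac{2+\nu+\kappa}3\Big\},$$

*and assume $\gamma\le2$ and $\eta\ge\gamma+\kappa$.*

*(b) Contrast: $\log^2k\le x_i\le k^3$ for all $i$, and $\max_ix_i\le k^c\min_ix_i$, where $0<c\le2$. Set $\gamma=1+c/2$, and assume $\eta\ge\gamma$.*

*On either class, exhaustive search has risk at most $k^{1+o(1)}$, and a polynomial-time algorithm has risk at most $k^{\gamma+o(1)}$. Under (H), for any $\varepsilon>0$, no randomized polynomial-time algorithm given $(y,\Phi,k)$ has risk at most $k^{\gamma-\varepsilon}$ on the class for all large $k$.*

Thus (2) has the right power of each of $k$, $N$ and $K$. For nearly flat bases ($\kappa=0$), the result covers all photon budgets from $k$ to $k^4$. The lower bound allows arbitrary outputs. It therefore applies to any polynomial-time implementation of GSP, of $\ell_1$ relaxation, or of variance stabilization.

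The upper bounds follow from what precedes, with $L=O(\log k)$. In class (b), use (3). In class (a), output $0$ if $\gamma=\nu$. Otherwise use (2), noting that $\kappa=3\gamma-2-\nu\le2\gamma-2\le\gamma$. The rest of this section proves the lower bound.

#### 3.2.1. From Gaussian observations to counts

The first lemma combines Poisson thinning with Gaussian cloning [15]. Related conversions between noise models appear in [16].

**Lemma 7.** *Let $\ell\ge2$ and $a\ge\ell^2$. There is a randomized map, computable in time $O(a)$, with the following property. For every $|\sigma|\le\ell$, it sends $G\sim\mathcal N(\sigma,1)$ to a count whose law is within total variation $3ae^{-\ell^2/2}$ of*

$$\mathrm{Poisson}\Big(a+\frac{\sigma\sqrt a}{8\ell}\Big).$$

*Proof.* Let $M=\lceil4a\rceil$ and $c_0=\sqrt{M/a}/(16\ell)\le1/(7\ell)$. Draw independent standard normals $\xi_1,\dots,\xi_M$, with average $\bar\xi$. The variables $G_j=G/\sqrt M+\xi_j-\bar\xi$ are independent with law $\mathcal N(\sigma/\sqrt M,1)$.

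Draw $T\sim\mathrm{Poisson}(2a)$. For each $j\le\min(T,M)$, record a photon with probability $\frac12+c_0G_j$, clipped to $[0,1]$. Let $\pi$ be the expectation of this probability.

We have $\mathbb P(T>M)\le(e/4)^{2a}\le e^{-\ell^2/2}$. Up to this error, the count is $\mathrm{Poisson}(2a\pi)$. Clipping occurs only if $|G_j-\mathbb EG_j|>3\ell$, so

$$\Big|\pi-\frac12-\frac{c_0\sigma}{\sqrt M}\Big|\le c_0\,\mathbb E(|\xi_1|-3\ell)_+\le e^{-\ell^2}.$$

Hence $2a\pi$ is within $2ae^{-\ell^2}$ of the required mean. The total variation between two Poisson laws is at most the difference of their means. ∎

#### 3.2.2. Hiding a regression problem in the dark pixels

The next lemma places an arbitrary design $A$ on dark pixels and completes it to an orthonormal system on bright ones. The bright pixels then reveal only a very noisy copy of the coefficients.

**Lemma 8.** *Let $D\to\infty$ and $\ell=\log D$. Let $\rho\ge1$, $b\ge\ell^2$ and integers $1\le t_2\le t_1\le\rho t_2$ be bounded by a fixed power of $D$. Let $A\in\mathbb R^{D\times D}$ and $h\in\mathbb R^D$ satisfy*

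$$\|A\|\le1,\qquad\|Ah\|^2\le D,\qquad\|h\|^2\le\rho D.$$

*From $A$ and independent observations $w\sim\mathcal N(Ah,I)$ and $z\sim\mathcal N(h,\rho I)$, one can compute in polynomial time a random orthonormal basis $\Phi$ of $\mathbb R^n$, with $n=2D(t_1+t_2)$, and counts $y$. With probability $1-o(1)$ over the random rotations used, uniformly in $A$ and $h$, there is an image $x$ such that:*

*(i) $x$ is $(\|h\|_0+1)$-sparse in $\Phi$, and*

$$\frac b{2t_1}\le x_i\le\frac{2\rho b}{t_1},\qquad N\le\frac{4D\rho b\,t_2}{t_1},\qquad K\le\frac{2\ell^2t_1}{t_2};$$

*(ii) given the rotations, the law of $y$ is within total variation $o(1)$ of $\mathrm{Poisson}(x)$;*

*(iii) from any $\hat x\ge0$ one can compute $\hat w$ with $\|\hat w-Ah\|^2\le1024\,\ell^2H^2(\hat x,x)$.*

*Proof.* Let $B=(I-A^*A)^{1/2}$, and draw uniformly random orthogonal matrices $Q_1,Q_2$ of size $D$. Let $f_t\in\mathbb R^{2t}$ have $t$ entries $1/\sqrt{2t}$ and $t$ entries $-1/\sqrt{2t}$. Set

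$$U=\begin{pmatrix}(Q_1A)\otimes f_{t_1}\\(Q_2B)\otimes f_{t_2}\end{pmatrix}\in\mathbb R^{n\times D}.$$

Then $U^*U=A^*A+B^2=I$. Call the first $2Dt_1$ pixels dark and the others bright. Let $x^0$ equal $b/t_1$ on dark pixels and $\rho b/t_1$ on bright pixels, so that $U^*x^0=0$.

The basis $\Phi$ consists of the columns of $U$, the atom $x^0/\|x^0\|$, and a uniformly random orthonormal basis of their orthogonal complement. The image is

$$x=x^0+\frac{\sqrt{b/t_1}}{8\ell}\,Uh.$$

Let $\sigma^{(1)}=Q_1Ah$ and $\sigma^{(2)}=Q_2Bh/\sqrt\rho$. Both have norm at most $\sqrt D$. A uniform unit vector in a subspace of dimension $d'$ has a given coordinate larger than $\ell/\sqrt{d'}$ in modulus with probability at most $2e^{-\ell^2/2}$. The complement above has dimension at least $2Dt_2$. By a union bound, with probability $1-o(1)$,

$$\|\sigma^{(1)}\|_\infty\le\ell,\qquad\|\sigma^{(2)}\|_\infty\le\ell,\qquad\mu\le\ell/\sqrt{2Dt_2}.$$

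We work on this event.

Each row of $Q_1A$ or $Q_2B$ gives two groups of pixels, one for each sign, and $x$ is constant on each group. Put $b_1=b$ and $b_2=\rho bt_2/t_1\ge b$. The total intensities of the groups are

$$b_j\pm\frac{\sqrt{b_j}}{8\ell}\,\frac{\sigma^{(j)}_i}{\sqrt2},\qquad j=1,2,\quad i\le D. \tag{8}$$

They lie in $[b_j/2,2b_j]$, and they sum to $2D(b_1+b_2)$. This proves (i).

For (ii), let $\xi$ be a fresh standard normal vector. The vectors $Q_1w$ and $Q_2(Bz/\sqrt\rho+A^*\xi)$ are independent, with laws $\mathcal N(\sigma^{(1)},I)$ and $\mathcal N(\sigma^{(2)},I)$. From each entry $G\sim\mathcal N(\sigma,1)$ and a fresh standard normal $G'$, form $(G+G')/\sqrt2$ and $-(G-G')/\sqrt2$. These are independent with laws $\mathcal N(\pm\sigma/\sqrt2,1)$.

Lemma 7 converts them into counts with the means (8). The total error over the $4D$ groups is a power of $D$ times $e^{-\ell^2/2}$, which is $o(1)$. Finally, send each photon to a uniformly chosen pixel of its group.

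For (iii), let $S_i$ be the total intensity of the $i$-th dark group with positive sign. Let $\hat S_i$ be the sum of $\hat x$ over this group, clipped to $[b/2,2b]$. Neither summing nor clipping increases the Hellinger distance, so

$$\|\hat S-S\|^2\le8b\,H^2(\hat x,x).$$

By (8), the vector $\hat w=8\ell\sqrt{2/b}\;Q_1^*(\hat S-b\mathbf 1)$ satisfies (iii). ∎

#### 3.2.3. Proof of the lower bound

Suppose that a polynomial-time denoiser has risk at most $k^{\gamma-\varepsilon}$ on the class for all large $k$. We build a test that contradicts (H). Regressing one coordinate on the others is taken from [9, 10, 17]. The additional difficulty here is to simulate the bright pixels without knowing $v$.

**Parameters.** Choose $g>0$ with $\gamma-1-\varepsilon/2<g<\gamma-1$, so that $g<1$. Then choose $\delta>0$ small enough. Given $q$, set

$$k=\lceil q^{1/g}\rceil,\qquad p=\Big\lfloor\frac{k-1}q\Big\rfloor,\qquad D=pq^2,\qquad\ell=\log D,$$

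$$s=\lceil q^{2-\delta}\rceil,\qquad\omega^2=\frac{\ell q^2}s,\qquad\rho=9q^2\omega^2.$$

Then $D\sim k^{1+g}$, $\rho=k^{2g+g\delta+o(1)}$ and $ps=k^{1+g-g\delta+o(1)}$.

**One block.** Write a sample as $(Y,X)\in\mathbb R\times\mathbb R^d$, and write $v=(v_1,v')$. Let $\beta=\frac12\sqrt{q+1}\,v'$, which has $q$ nonzero entries $\pm\frac12$. In the planted case the precision matrix is $I+(q+1)vv^*$, and $\mathrm{Var}\,Y=\frac{q+1}{q+2}$. Gaussian conditioning gives, for fixed $v$,

$$Y\mid X\sim\mathcal N\big(\langle\beta,X\rangle,\tfrac12\big),\qquad X\mid Y\sim\mathcal N\Big(\frac{2Y}{q+1}\beta,\ I-v'v'^*\Big). \tag{9}$$

Split the $2s$ samples into two halves $(\mathbf Y,\mathbf X)$ and $(\mathbf Y',\mathbf X')$, with samples as rows. From the first half and a standard normal vector $\xi$, form

$$w^\pm=\mathbf Y\pm\xi/\sqrt2.$$

In the planted case, given $v$ and $\mathbf X$, both vectors have law $\mathcal N(\mathbf X\beta,I)$.

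From the second half, form

$$z^0=\frac{q+1}{2\|\mathbf Y'\|^2}\,\mathbf X'^*\mathbf Y',\qquad\omega_0^2=\frac{(q+1)^2}{4\|\mathbf Y'\|^2}.$$

By (9), given $v$ and $\mathbf Y'$, the vector $z^0$ has law $\mathcal N(\beta,\omega_0^2(I-v'v'^*))$. With probability $1-o(1)$ we have $\omega_0^2\le q^2/s=\omega^2/\ell$.

Add independent noise $\mathcal N(0,(\omega^2-\omega_0^2)I)$ to $z^0$, and call the result $\tilde z$. Its conditional law is $\mathcal N(\beta,\omega^2I-\omega_0^2v'v'^*)$. This differs from $\mathcal N(\beta,\omega^2I)$ only in the variance of one direction, by a factor in $[1-1/\ell,1]$. The total variation between the two laws is therefore $o(1)$.

So in the planted case, $(\beta,\mathbf X,w^+,\tilde z)$ is within $o(1)$ of an *ideal block*. In an ideal block, given $\beta$ and $\mathbf X$, the vectors $w^+\sim\mathcal N(\mathbf X\beta,I)$ and $\tilde z\sim\mathcal N(\beta,\omega^2I)$ are independent.

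**The denoising instance.** Generate $p-1$ independent ideal blocks, each with its own spike. Insert the block built from the input at a uniformly random position among them.

Pad each $\mathbf X$ with zero rows to size $d\times d$, and pad each $w^+$ with standard normals. Let $A$ be block diagonal with blocks $\mathbf X/(3q)$. Let $w$, $h$ and $z$ be the concatenations of the vectors $w^+$, $3q\beta$ and $3q\tilde z$. For ideal blocks, $w\sim\mathcal N(Ah,I)$ and $z\sim\mathcal N(h,\rho I)$.

The rows of $\mathbf X$ are Gaussian with covariance at most $I$, and $\mathrm{Var}\langle\beta,X\rangle\le1/2$. Hence, with probability $1-o(1)$, all blocks satisfy $\|\mathbf X\|\le\sqrt s+\sqrt d+q\le3q$ and $\|\mathbf X\beta\|^2\le s$. Also $\|h\|^2=9pq^3/4\le\rho D$ and $\|h\|_0+1\le k$.

Let $\kappa'=\min(\kappa,2g)$ in class (a), and $\kappa'=0$ in class (b). Apply Lemma 8 with

$$t_2=\lceil k^{\eta-1-g-\kappa'}\rceil,\qquad t_1=t_2\lceil k^{\kappa'}\rceil.$$

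For large $q$ we have $t_1\le\rho t_2$ and $k^\eta\le n\le20k^\eta$. We check that the instance belongs to the class.

- In class (a), take $b=\ell^2$. Then $K\le k^\kappa\log^3k$ and $N\le k^{1+3g-\kappa'+g\delta+o(1)}$. The inequality $1+g<\gamma$ gives $1+3g-\kappa'<\nu$, for both possible values of $\kappa'$. So $N\le k^\nu$ when $\delta$ is small.
- In class (b), take $b=2t_1\ell^2$. Then $\ell^2\le x_i\le4\rho\ell^2$, with $\ell\ge\log k$. Since $2g<c$, we have $4\rho\le k^c$ when $\delta$ is small.

**The test.** Run the denoiser, stopping it at its time bound, and compute $\hat w$ by Lemma 8(iii). Let $\hat w_*\in\mathbb R^s$ be the part of $\hat w$ that corresponds to the rows of the input block. Answer "planted" if

$$\|w^--\hat w_*\|^2\le\tfrac76s.$$

If any step is undefined, answer "null". The test runs in time polynomial in $q$.

*Planted case.* At a cost $o(1)$ in total variation, we may assume that the input block is ideal and that the counts are exactly Poisson. The blocks are then independent and identically distributed, so the position of the input block is independent of the instance. Let $E'$ be the event, of probability $1-o(1)$, that the hypotheses and conclusions of Lemma 8 hold. Averaging over the position,

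$$\mathbb E\big[\|\hat w_*-\mathbf X\beta\|^2\,\mathbf 1_{E'}\big]\le\frac{1024\,\ell^2k^{\gamma-\varepsilon}}p=o(s),$$

because $\gamma-\varepsilon<1+g-g\delta$ when $\delta<\varepsilon/2$. By Markov's inequality, $\|\hat w_*-\mathbf X\beta\|^2=o(s)$ in probability. Moreover $\|w^--\mathbf X\beta\|^2=(1+o(1))s$ in probability. By the triangle inequality, the test answers "planted" with probability $1-o(1)$.

*Null case.* Now $(w^+,w^-)$ is independent of everything else used to compute $\hat w_*$. Each pair $(w_i^+,w_i^-)$ has variances $3/2$ and covariance $1/2$. Conditionally on $w^+$ and $\hat w_*$, the vector $w^-$ therefore has law $\mathcal N(w^+/3,\frac43I)$. Among balls of a given radius, the one centered at the mean has the largest Gaussian measure. So the test answers "planted" with probability at most

$$\mathbb P\big(\tfrac43\chi_s^2\le\tfrac76s\big)=o(1).$$

This contradicts (H) and completes the proof of Theorem 6. ∎

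## 4. CONCLUSION

We introduced Recentered Maximum Likelihood, which thresholds the coefficients and then refits the Poisson likelihood in an $\ell_1$ ball around them. Up to logarithms, its risk is at most $(k^2N)^{1/3}$ in flat bases. In any basis it is at most $k\sqrt\rho$ when the intensities are at least logarithmic. The first bound is minimax for compressible images in the Walsh basis. Under (H), both exponents are the best possible in polynomial time for sparse images in worst-case bases, up to the level $k^2$.

Several questions remain. We do not know whether the computational lower bound extends beyond $k^2$, or whether it holds in a fixed basis such as Fourier. For spiky bases at very low counts, the third term of (1) may not be optimal. For redundant frames, our guarantee concerns the analysis coefficients, and the synthesis model needs further work. Finally, RML takes $k$ as an input and its output need not be sparse. A greedy version with the same guarantees would be useful in practice.

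## 5. REFERENCES

[1] F.-X. Dupé and S. Anthoine, "Generalized Subspace Pursuit and an application to sparse Poisson denoising," in *IEEE ICIP*, 2014.

[2] D. L. Donoho and I. M. Johnstone, "Ideal spatial adaptation by wavelet shrinkage," *Biometrika*, vol. 81, no. 3, pp. 425–455, 1994.

[3] L. Birgé, "Model selection for Poisson processes," *IMS Lecture Notes–Monograph Series*, vol. 55, pp. 32–64, 2007.

[4] A. Soni and J. Haupt, "Estimation error guarantees for Poisson denoising with sparse and structured dictionary models," in *IEEE ISIT*, 2014.

[5] E. D. Kolaczyk and R. D. Nowak, "Multiscale likelihood analysis and complexity penalized estimation," *Ann. Statist.*, vol. 32, no. 2, pp. 500–527, 2004.

[6] P. Reynaud-Bouret and V. Rivoirard, "Near optimal thresholding estimation of a Poisson intensity on the real line," *Electron. J. Statist.*, vol. 4, pp. 172–238, 2010.

[7] X. J. Hunt, P. Reynaud-Bouret, V. Rivoirard, L. Sansonnet, and R. Willett, "A data-dependent weighted LASSO under Poisson noise," arXiv:1509.08892.

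[8] Y. Zhang, M. J. Wainwright, and M. I. Jordan, "Lower bounds on the performance of polynomial-time algorithms for sparse linear regression," arXiv:1402.1918, 2014.

[9] R.-D. Buhai, J. Ding, and S. Tiegel, "Computational-statistical gaps for improper learning in sparse linear regression," arXiv:2402.14103, 2024.

[10] J. Kelner, F. Koehler, R. Meka, and D. Rohatgi, "Lasso with latents: Efficient estimation, covariate rescaling, and computational-statistical gaps," arXiv:2402.15409, 2024.

[11] H. Bastani, "Predicting with proxies: Transfer learning in high dimension," *Management Science*, vol. 67, no. 5, 2021.

[12] J. Kelner, F. Koehler, R. Meka, and D. Rohatgi, "Feature adaptation for sparse linear regression," arXiv:2305.16892, 2023.

[13] S. van de Geer, *Empirical Processes in M-Estimation*, Cambridge University Press, 2000.

[14] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.

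[15] M. Brennan, G. Bresler, and W. Huleihel, "Reducibility and computational lower bounds for problems with planted sparse structure," in *COLT*, 2018.

[16] M. Lou, G. Bresler, and A. Pananjady, "Computationally efficient reductions between some statistical models," preprint, 2024.

[17] G. Bresler, S. M. Park, and M. Persu, "Sparse PCA from sparse linear regression," arXiv:1811.10106, 2018.
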